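# A sharp threshold on the smoothing schedule for gradient-related Huber continuation in the non-linear ℓ₁ problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Huber algorithm of Pınar and Hartmann (2006) reduces a smoothing parameter $\mu_k$ and solves each subproblem until the gradient is $O(\mu_k)$. We determine how fast $\mu_k$ may be reduced if the iterates are to converge without any regularity of the solution. For analytic residuals and gradient-related Armijo steps, bounded runs have finite length whenever $\sum_k(1-\mu_{k+1}/\mu_k)^2<\infty$. An explicit problem with two polynomial residuals shows that, for slowly varying ratios, this condition is also necessary to guarantee convergence in this class of methods. In particular, $\mu_k=\exp(-k^p)$ guarantees convergence exactly when $p<1/2$. For $p\ge 1/2$, even steepest descent with short steps can have infinite length.

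*Keywords:* Nonlinear programming; Smoothing algorithms; Huber M-estimator; Convergence of iterates; Lower bounds

## 1. Introduction

This paper concerns the convergence of smoothing algorithms for minimizing

$$f(x)=\sum_{i=1}^m|c_i(x)|,\qquad x\in\mathbb R^n. \tag{1}$$

Pınar and Hartmann (2006) replace $f$ by its Huber approximation $\Phi_\mu$, iterate until $\|\nabla\Phi_\mu\|\le\gamma\mu$, and then reduce $\mu$. Their global result concerns limit points. Their rates require second-order sufficiency (assumption A4) and an at least linear decrease of $\mu$ (assumption A6), and their Corollary 2 assumes that the entire sequence converges. For polynomial or analytic residuals, one may hope to obtain convergence of the entire sequence without A4. We show that the answer depends on the schedule $\{\mu_k\}$, and we locate the threshold.

The related literature falls into three groups.

1. *Descent on a fixed function.* Absil et al. (2005) used the Łojasiewicz inequality to prove that bounded gradient-related descent sequences for an analytic function converge. Kurdyka (1998) and Attouch et al. (2013) treat larger classes of functions and methods. The objective does not change during the run.
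2. *Definable families.* Schechtman (2024) describes the limit points of smoothing methods with definable data. Daniilidis and Drusvyatskiy (2017) prove finite length for sweeping by a definable moving set, in continuous time.
3. *Single-loop variable smoothing.* Here the parameter decreases slowly and is changed after every step; see Böhm and Wright (2021). Xu et al. (2026) and Tao (2026b) prove convergence of the entire sequence for such methods, under Kurdyka–Łojasiewicz assumptions and restrictions on the schedule. Tao (2026a) gives counterexamples for full-splitting methods.

The third group is the closest to our work. Our results differ from it in the following respects.

- We treat the double-loop method with tolerance $\gamma\mu$. For analytic residuals and gradient-related Armijo steps, bounded runs converge when the *relative* reductions of $\mu$ are square summable. This permits schedules that decay faster than every power of $k$.
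- We prove a matching lower bound for slowly varying reductions. Convergence can fail although $\mu_{k+1}/\mu_k\to1$ and every direction is within an arbitrarily small prescribed angle of the negative gradient.
- Finite length can fail for short-step steepest descent itself, already at $\mu_k=\exp(-\sqrt k)$.

To our knowledge, no such threshold was known. Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 gives the lower bound.

## 2. The algorithm

Let

$$\Phi_\mu(x)=\sum_{i=1}^m\phi_\mu(c_i(x)),\qquad
\phi_\mu(t)=\begin{cases}t^2/(2\mu),&|t|\le\mu,\\ |t|-\mu/2,&|t|>\mu.\end{cases}$$

A *schedule* is a sequence $\mu_k$ decreasing strictly to zero. Its relative reductions are

$$\varepsilon_k=1-\mu_{k+1}/\mu_k\in(0,1).$$

All norms are Euclidean.

**Algorithm**

*Step 0.* Choose $\gamma>0$, a schedule and a point $x_0$. Let $k=0$.

*Step 1.* Let $\mu=\mu_{k+1}$. Starting from $x=x_k$, take steps $x\leftarrow x+d$ until

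$$\|\nabla\Phi_\mu(x)\|\le\gamma\mu. \tag{2}$$

*Step 2.* Let $x_{k+1}=x$, increase $k$ by one, and return to Step 1.

A *run* is an execution in which every inner iteration terminates. The $x_k$ are its *outer iterates*, and its *length* is the sum of $\|d\|$ over all its steps.

A run is *gradient-related* if there are constants $\alpha<\pi/2$ and $\beta>0$ such that every step makes an angle of at most $\alpha$ with $-\nabla\Phi_\mu(x)$ and satisfies the Armijo condition

$$\Phi_\mu(x+d)\le\Phi_\mu(x)+\beta\nabla\Phi_\mu(x)^{\mathrm T}d. \tag{3}$$

Steps are taken only where (2) fails. Hence such a run satisfies, with $\kappa=\beta\gamma\cos\alpha$,

$$\Phi_\mu(x)-\Phi_\mu(x+d)\ge\kappa\mu\|d\|. \tag{4}$$

**Remark 1.** The convergence theorem uses only (2) and (4). It therefore allows Newton steps, and the extrapolation step that Pınar and Hartmann adapt from Gould (1989), whenever these steps pass the test (4).

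**Remark 2.** Some safeguard of this kind is needed. Pınar and Hartmann only ask that the cosine of the angle be at least a small multiple of $\mu$, and then no schedule guarantees convergence. Take $c_1=y$ and $c_2=1-y/2$ in the variables $(y,w)$, with $\mu$ small. Their Newton matrix is singular, so extrapolation is skipped. When (2) first fails at $y=\mu_j/2$, for the parameter $\mu_k$, move to $y=\mu_k/2$ and change $w$ by $\pm\min\{1,(\mu_j/\mu_k-1)/2\}$. This step satisfies their angle and line search conditions. The changes of $w$ are not summable, so their signs can be chosen to make $w$ oscillate in a bounded interval.

## 3. Convergence

We make the following assumptions.

**C1** The residuals $c_i$ are real analytic on $\mathbb R^n$, and the outer iterates are bounded.

**C2** Every step satisfies (4) for a fixed $\kappa>0$.

**C3** $\sum_k\varepsilon_k^2<\infty$.

**Theorem 1.** *Under C1–C3 the run has finite length, and its iterates converge to a KKT point of (1).*

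Here $x$ is a KKT point if $\sum_i\lambda_i\nabla c_i(x)=0$ for some $\lambda_i\in[-1,1]$ with $\lambda_i=\operatorname{sgn}c_i(x)$ whenever $c_i(x)\ne0$. Since $|\phi_\mu'|\le1$, every limit of points satisfying (2) with $\mu\to0$ is a KKT point.

We use standard facts about globally subanalytic sets and functions, called definable below; see van den Dries and Miller (1996).

- The class contains polynomials and restrictions of analytic functions to closed balls, and it is closed under first-order definitions.
- A definable set is a finite union of connected $C^1$ manifolds.
- A definable family of non-empty sets has a definable selection.
- A bounded definable function of $\mu>0$ is, for small $\mu$, a convergent power series in $\mu^{1/N}$ for some positive integer $N$.

Define

$$\Psi(x,\mu)=\Phi_\mu(x)+\frac{m\mu}2,\qquad
D(x,\mu)=\frac12\sum_{i=1}^m\max\Big\{0,\,1-\frac{c_i(x)^2}{\mu^2}\Big\}.$$

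The function $\Psi$ is $C^1$ for $\mu>0$. It satisfies $\partial_\mu\Psi=D\ge0$ and $0\le\Psi-f\le m\mu/2$. Almost everywhere $|\partial_\mu D|\le m/\mu$, so for $\mu'<\mu$,

$$\Psi(x,\mu')\le\Psi(x,\mu)-(\mu-\mu')D(x,\mu)+\frac{m(\mu-\mu')^2}{2\mu'}. \tag{5}$$

The next lemma will cancel the first-order term of (5). Its proof follows the definable curve technique of Kurdyka (1998).

**Lemma 1.** *Let the residuals be analytic, let $\Omega$ be a closed ball, and let $\bar f\in\mathbb R$. There are $a,\delta,K>0$ such that*

$$|\Psi(x,\mu)-\bar f-\mu D(x,\mu)|\le K\mu^{1+a} \tag{6}$$

*whenever $x\in\Omega$ satisfies (2), $0<\mu\le\delta$ and $|\Psi(x,\mu)-\bar f|\le\delta$.*

**Proof.** Partition the KKT points in $\Omega$ into finitely many connected $C^1$ manifolds on which the signs of all $c_i$ are constant. Along a curve in one of them, the vanishing residuals have zero derivative, so the derivative of $f$ is $\sum_i\lambda_i\nabla c_i^{\mathrm T}\dot x=0$. Thus $f$ has finitely many KKT values in $\Omega$. Choose $\delta$ so that $[\bar f-\delta,\bar f+\delta]$ contains none other than $\bar f$.

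Let $S(\mu)$ be the compact set of $x\in\Omega$ satisfying (2) and $|\Psi-\bar f|\le\delta$. By definability, it is either empty for all small $\mu$ or non-empty for all small $\mu$. In the first case there is nothing to prove.

In the second case, select definably a maximizer $x(\mu)$ of the left-hand side of (6) over $S(\mu)$. For some $a\in(0,1]$ and some $D_0$,

$$x'(\mu)=O(\mu^{a-1}),\qquad D(x(\mu),\mu)=D_0+O(\mu^a).$$

The limit $x(0^+)$ is a KKT point, so $V(\mu)=\Psi(x(\mu),\mu)$ tends to $\bar f$. By (2),

$$V'(\mu)=D(x(\mu),\mu)+\nabla\Phi_\mu(x(\mu))^{\mathrm T}x'(\mu)=D_0+O(\mu^a).$$

Integration gives $V(\mu)=\bar f+D_0\mu+O(\mu^{1+a})$. This proves (6), after decreasing $\delta$. □

**Proof of Theorem 1.** The numbers $\Psi(x_k,\mu_k)\ge0$ are non-increasing, by (4) and $D\ge0$. Let $\bar f$ be their limit, and put

$$H_k=\frac{\Psi(x_k,\mu_k)-\bar f}{\mu_k}\ge0,\qquad D_k=D(x_k,\mu_k).$$

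Lemma 1 gives $|H_k-D_k|\le K\mu_k^a$ for large $k$.

Let $\ell_k$ be the length of the inner iteration from $x_k$ to $x_{k+1}$. By (4),

$$\kappa\mu_{k+1}\ell_k\le\Psi(x_k,\mu_{k+1})-\Psi(x_{k+1},\mu_{k+1}).$$

Apply (5) and divide by $\mu_{k+1}$. With $\nu_k=\varepsilon_k/(1-\varepsilon_k)$, we obtain

$$\kappa\ell_k\le H_k-H_{k+1}+\nu_k(H_k-D_k)+\frac m2\nu_k^2. \tag{7}$$

By C3, $\nu_k\le2\varepsilon_k$ for large $k$. Moreover, since $a\le1$,

$$\sum_k\mu_k^a\varepsilon_k=\sum_k\mu_k^{a-1}(\mu_k-\mu_{k+1})\le\int_0^{\mu_0}t^{a-1}\,dt<\infty.$$

Summing (7) gives $\sum_k\ell_k<\infty$. The iterates therefore converge, and their limit is a KKT point by (2). □

## 4. The lower bound

We now show that the last term in (7) cannot be avoided. The condition on the schedule is the following.

**C4** There are numbers $0<\eta_k\le\varepsilon_k$ with $\sum_k\eta_k^2=\infty$ and $1/\eta_{k+1}-1/\eta_k\to0$.

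It holds whenever $\liminf\sqrt k\,\varepsilon_k>0$, and hence under assumption A6 of Pınar and Hartmann.

Call a step $d$ from $x$ *short* if

$$\|\nabla\Phi_\mu(x+td)-\nabla\Phi_\mu(x)\|\le\tfrac14\|\nabla\Phi_\mu(x)\|\qquad(0\le t\le1).$$

A short step within the angle $\arcsin(1/3)$ of $-\nabla\Phi_\mu(x)$ satisfies (3) with $\beta=1/2$.

**Theorem 2.** *Let $\gamma>0$. The problems below have two polynomial residuals of degree at most 12 in five variables.*

(a) *Suppose $\liminf\sqrt k\,\varepsilon_k>0$. There are a problem, an index $k_0$ and a starting point such that every run for the schedule $\{\mu_k\}_{k\ge k_0}$ with short steps along $-\nabla\Phi_\mu$ is bounded and has infinite length. Such runs exist.*

(b) *There is a problem, depending only on $\gamma$, with the following property. For every schedule satisfying C4 and every $\alpha>0$, there are an index $k_0$ and a bounded gradient-related run for $\{\mu_k\}_{k\ge k_0}$ whose outer iterates do not converge. All its steps are within the angle $\alpha$ of $-\nabla\Phi_\mu$.*

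*In both cases, every limit point of the outer iterates is a global minimizer of $f$, and the limiting multipliers satisfy strict complementarity.*

Replacing $c_i(x)$ by $c_i(\theta x)$, for a constant $\theta>0$, rescales $\gamma$ and preserves angles and short steps. We therefore assume $\gamma=10^{-3}$.

Let $x=(r,y,s,z,w)$. For a constant $B\ge1$, define

$$\begin{aligned}
c_1&=z^2r^8+zr^4(y+zr^2)^2,\\
c_2&=1-\tfrac12c_1+100(sr^4-y^2)^2+z^2r^4(y-zr^2)^2+Bz^4r^8 .
\end{aligned} \tag{8}$$

Then $f\ge|c_1|+c_2\ge1$, with equality when $r=y=0$. The variable $w$ does not occur in (8).

For $r,z>0$, introduce

$$u=\frac y{zr^2},\qquad v=\frac s{z^2},\qquad R=\frac{z^2r^8}\mu,\qquad
\xi=\frac{c_1}\mu=R\big(1+z(u+1)^2\big).$$

Where $c_2>\mu$, substitution gives $\Phi_\mu=1-5\mu/8+\mu G$, with

$$G=g(\xi)+z^2R\,\big(W(u,v)+B\big), \tag{9}$$

$$g(\xi)=\phi_1(\xi)-\frac\xi2+\frac18,\qquad W(u,v)=100(v-u^2)^2+(u-1)^2.$$

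Here $W$ is the function of Rosenbrock (1960), and $g(\xi)=(\xi-1/2)^2/2$ on $[0,1]$. The test (2) reads $\|\nabla G\|\le\gamma$, where $\nabla$ always refers to the original variables.

The construction works as follows. A relative reduction of $\mu$ by a large multiple of $z$ throws the iterate from the minimizer $(1,1)$ of $W$ to the opposite arm of its valley, near $(-1,1)$. The iterate must then return around the bend, and in doing so it moves $s$ by an amount of order $z^2$.

Call $x$ a *rest point for $\mu$* if $r,z>0$ and

$$|u-1|\le0.01,\qquad|v-1|\le0.01,\qquad|\xi-\tfrac12|\le z.$$

Rest points exist for every $z,\mu>0$. We consider short steps of the form

$$d_j=h_j\Big(-\frac{\nabla G}{\|\nabla G\|}+b\Big),\qquad h_j>0. \tag{10}$$

The vector $b$ lies in the $(z,w)$-plane, satisfies $\|b\|\le1/3$, and is fixed during each inner iteration. Put $L=2\cdot10^4$.

**Lemma 2.** *There are absolute constants $B_0,K_0\ge1$ such that, for every $B\ge B_0$, the following holds for some $\bar z>0$. Let $x$ be a rest point for $\mu$ with $z\le\bar z$ and $\mu\le z^{50}$. Let $\mu'=(1-\varepsilon)\mu$ with $Lz\le\varepsilon<1$.*

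*Then an inner iteration for $\mu'$ from $x$, with short steps (10), has length at most $K_0z^2$. If it terminates, it does so at a rest point $x'$ for $\mu'$, after a length of at least $z^2/2$. In that case, with $T=\sum_jh_j$,*

$$z^2/K_0\le T\le K_0z^2,\qquad w'=w+b_wT,\qquad z'=z+b_zT-\Delta, \tag{11}$$

$$Bz^3/K_0\le\Delta\le K_0Bz^3. \tag{12}$$

**Proof.** From now on $R$, $\xi$ and $G$ refer to $\mu'$, and $z_0,R_0,G_0$ are values at the start. The letter $K$ and the symbol $O(\cdot)$ involve absolute constants. Terms $o(\cdot)$ refer to $z_0\to0$ with $B$ fixed, uniformly in all other data.

Parametrize the polygon of iterates by arc length $\tau$. Its steps are short, lie within the angle $\arcsin(1/3)$ of $-\nabla G$, and begin where $\|\nabla G\|>\gamma$. Hence, along the whole polygon,

$$\dot G\le-\tfrac12\|\nabla G\|,\qquad\|\nabla G\|\ge\tfrac34\gamma. \tag{13}$$

We work in the region

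$$r>0,\quad|z-z_0|\le z_0^{3/2},\quad|u|\le10,\quad|v|\le30,\quad R\ge\tfrac13. \tag{14}$$

The estimates below hold until the polygon reaches the boundary of this region, and they show that it never does.

*Preliminary estimates.* In (14) we have $R/2-3/8\le G\le KR$. Since $G$ decreases, $R\le KR_0$. Also $\mu'R_0\le\mu\le z_0^{50}$. Consequently $r\le Kz^6$ and $c_1\le K\mu$, so that $c_2>\mu'$ and (9) applies.

Let $e=g'(\xi)=\min\{\xi-\frac12,\frac12\}$. Regarding $G$ as a function of $(R,u,v,z)$, its partial derivatives are

$$\begin{aligned}
G_R&=e\big(1+z(u+1)^2\big)+z^2(W+B),& G_u&=zR\big(2e(u+1)+zW_u\big),\\
G_v&=z^2RW_v,& G_z&=R\big(e(u+1)^2+2z(W+B)\big).
\end{aligned}$$

Write $\partial$ for derivatives in the original variables. The chain rule gives

$$\partial_yG=\frac{G_u}{zr^2},\qquad\partial_sG=RW_v,\qquad 8RG_R=r\,\partial_rG+2y\,\partial_yG, \tag{15}$$

$$\partial_zG=\frac{2RG_R-uG_u-2vG_v}z+G_z. \tag{16}$$

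Since $|y|\le r/2$, it follows that

$$|RG_R|\le r\|\nabla G\|,\qquad|e|\le Kr\|\nabla G\|+KBz^2. \tag{17}$$

We shall use two consequences. The first is that

$$|G_u|\ge z^2R\quad\text{implies}\quad\operatorname{sgn}(G_u)\,\dot u\le-\frac1{4zr^2}. \tag{18}$$

Indeed, $|\dot R|/R\le10/r$ and $|\dot v|\le K/z^2$. Therefore $\dot G=G_u\dot u+O(R/r)$. By (13) and (15), $\dot G\le-|G_u|/(2zr^2)$. Under the hypothesis of (18), the ratio of $R/r$ to $|G_u|/(zr^2)$ is at most $r/z=o(1)$. This proves (18).

The second concerns points with $e\ge z$. There $G_R\ge z$, and (17) gives

$$\|\nabla G\|\ge\frac{zR}r\ge\frac{z_0^{5/4}(1+G)^{7/8}}{K\mu'^{1/8}}. \tag{19}$$

In particular, (2) fails at these points. Because steps are short and $G$ decreases, the last bound persists, with a larger $K$, to the end of any step that begins at such a point. Integrating (13), the total length of all these steps is at most

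$$Kz_0^{-5/4}\big(\mu'(1+G_0)\big)^{1/8}\le Kz_0^{-5/4}\mu^{1/8}\le Kz_0^5. \tag{20}$$

Thus $|v-1|\le0.02$ until $e$ first falls to $z$.

*Stage 1: crossing to the other arm.* At the start,

$$R_0\ge(\tfrac12-z_0)(1+\varepsilon)(1-5z_0)\ge\tfrac12+Lz_0/3.$$

Suppose that $R\ge\frac12+Lz_0/4$ and $-0.9\le u\le1.01$. Then $2e(u+1)\ge1000z_0$, whereas $|W_u|\le420$. Hence $G_u\ge z^2R$, and $u$ decreases at the speed given by (18).

It reaches $-0.9$ within a length $O(zr^2)$. Over this length, $r$ and $R$ change by factors $1+o(z_0)$. The supposition on $R$ therefore remains valid throughout this stage.

*Stage 2: relaxation of $R$.* For $|v-1|\le0.02$ we have $W_u\ge1$ at $u=-0.9$ and $W_u\le-1$ at $u=-1.1$. As long as $e\ge z$, it follows that $G_u\ge z^2R$ at the first value and $G_u\le-z^2R$ at the second. By (18), $u$ stays in $[-1.1,-0.9]$.

Let $\tau_1$ be the first time at which $e=z$. The iteration cannot terminate before $\tau_1$, by (19). At $\tau_1$ we have $R=\frac12+o(1)$ and

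$$W\le100(0.23)^2+2.1^2=9.7.$$

Therefore, from $\tau_1$ onwards,

$$G\le(B/2+6)z_0^2. \tag{21}$$

*Stage 3: return around the bend.* By (9) and (21), both $\xi$ and $R$ equal $\frac12+o(1)$, and $W\le13$. In particular $|u|<5$ and $|v|<22$. Also $G\ge(B/2-o(1))z_0^2$. Thus $G$ decreases by at most $7z_0^2$ after $\tau_1$, and (13) bounds the remaining length by $Kz_0^2$. With (20), this proves the upper bound on the length and keeps the polygon in the interior of (14).

Suppose that the iteration terminates. At the final point, (17) gives $e=o(z)$. Then (15) gives $W_u=o(1)$ and $|W_v|\le3\gamma$. Now

$$W_v=200(v-u^2),\qquad W_u=2(u-1)-2uW_v.$$

Hence $|u-1|\le0.004$ and $|v-1|\le0.01$, so the final point is a rest point.

Between $\tau_1$ and the end, $u$ passes through zero. There $W\le13$ forces $v\le0.35$, whereas $v\ge0.98$ at $\tau_1$. Thus $s=vz^2$ varies by at least $z_0^2/2$ after $\tau_1$. This proves the lower bound on the length. Since $2h_j/3\le\|d_j\|\le4h_j/3$, we obtain (11), with

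$$\Delta=\sum_jh_j\frac{\partial_zG}{\|\nabla G\|},$$

each quotient being evaluated at the beginning of its step.

*The drift of $z$.* Steps beginning before $\tau_1$ contribute $O(z_0^5)$ to $\Delta$, by (20). At the beginning of every other step, (15)–(17) give

$$\partial_zG=2zR\,(B+W-vW_v)+O(Bz^2)+O(z^5)\|\nabla G\|.$$

The quantity $W-vW_v$ is bounded by an absolute constant. For $B\ge B_0$, with $B_0$ sufficiently large, the first two terms together lie between $Bz_0/2$ and $2Bz_0$. The third contributes $O(z_0^7)$ to $\Delta$.

It remains to estimate $\Sigma=\sum h_j/\|\nabla G\|$ over these steps. On the one hand, $\Sigma\le T/\gamma\le Kz_0^2$. On the other hand, $|\partial_sG|\le K$ in Stage 3, so step $j$ changes $s$ by at most $Kh_j/\|\nabla G\|$. These steps change $s$ by at least $z_0^2/2-O(z_0^5)$ in total, so $\Sigma\ge z_0^2/K$. This proves (12). □

The inner iterations in Lemma 2 can always be made to terminate. Take at each point the longest short step of length at most one. Since $\nabla\Phi_{\mu'}$ is locally Lipschitz and (2) fails, these step lengths are bounded away from zero, while their sum is bounded.

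**Proof of Theorem 2.** Write $z_k$ and $w_k$ for the corresponding components of $x_k$.

(a) Choose $a>0$ with $\varepsilon_k\ge a/\sqrt k$ for large $k$. Take $B\ge\max\{B_0,K_0L^2/a^2\}$ and $b=0$. Start at a rest point for $\mu_{k_0}$ with $z_{k_0}^{-2}=Bk_0/K_0$.

Whenever Lemma 2 applies and $z_k$ is small, (12) gives

$$B/K_0\le z_{k+1}^{-2}-z_k^{-2}\le3K_0B.$$

By induction,

$$Bk/K_0\le z_k^{-2}\le3K_0Bk. \tag{22}$$

These bounds also keep the lemma applicable if $k_0$ is large. The first gives $Lz_k\le\varepsilon_k$ and $z_k\le\bar z$. The second gives $\mu_k\le z_k^{50}$, because $\mu_k=O(\exp(-a\sqrt k))$. The length of the run is at least $\sum_kz_k^2/2$, which diverges by (22).

(b) Take $B=B_0$. We may assume $\alpha<\pi/2$. Fix $\sigma>0$ with $\sqrt2\sigma\le\min\{1/3,\sin\alpha\}$, and use vectors $b$ with $b_z,b_w\in\{-\sigma,\sigma\}$.

Decrease $\bar z$ so that $\Delta\le\sigma T/2$ and $z'/z\in[1/2,2]$ in Lemma 2. Each outer iteration then changes $1/z$ by an amount whose sign is opposite to that of $b_z$, and whose modulus lies between

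$$\kappa_1=\frac\sigma{4K_0}\qquad\text{and}\qquad\kappa_2=4\sigma K_0.$$

Put

$$U_k=L/\eta_k+1/\bar z+\kappa_1+\kappa_2.$$

By C4, $|U_{k+1}-U_k|\le\kappa_1$ for $k\ge k_0$, if $k_0$ is large. Start at a rest point for $\mu_{k_0}$ with $1/z_{k_0}=U_{k_0}$ and $w_{k_0}=0$. Choose $b_z=\sigma$ when $1/z_k\ge U_k$, and $b_z=-\sigma$ otherwise. As long as Lemma 2 applies, induction gives

$$|1/z_k-U_k|\le\kappa_1+\kappa_2.$$

It follows that $z_k\le\bar z$ and $Lz_k\le\eta_k\le\varepsilon_k$. It also follows that $z_k\ge\eta_k/M$, for a constant $M$ independent of $k$ and $k_0$.

To verify the remaining hypothesis of the lemma, note that $\eta_k/\eta_{k+1}=1+o(\eta_k)$ and $\mu_{k+1}/\mu_k\le\exp(-\eta_k)$. For large $k$, therefore,

$$\mu_{k+1}\eta_{k+1}^{-50}\le\exp(-\eta_k/2)\,\mu_k\eta_k^{-50}.$$

Since $\sum\eta_k=\infty$, we get $\mu_k\eta_k^{-50}\to0$. Thus $\mu_k\le z_k^{50}$ for all $k\ge k_0$, if $k_0$ is large, and Lemma 2 applies indefinitely.

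By (11), the numbers $|w_{k+1}-w_k|$ are bounded and are at least $\sigma\eta_k^2/(K_0M^2)$. Their sum diverges. Use $b_w=\sigma$ until $w_k\ge1$, then $b_w=-\sigma$ until $w_k\le0$, and repeat. The sequence $\{w_k\}$ is bounded and does not converge.

In both parts the other variables are bounded by Lemma 2. At the outer iterates, $r^8\le\mu_k/z_k^2\le\mu_k^{24/25}$ and $y=uzr^2$. Every limit point therefore has $r=y=0$ and is a global minimizer. Only $c_1$ vanishes there, and its multiplier estimates $\xi$ stay within $\bar z$ of $1/2$. This gives strict complementarity. □

Call a schedule *safe* if, for every $\gamma>0$, every problem with analytic residuals and every tail of the schedule, all bounded gradient-related runs have convergent outer iterates.

**Corollary 1.**

(a) *A schedule with $1/\varepsilon_{k+1}-1/\varepsilon_k\to0$ is safe if and only if $\sum_k\varepsilon_k^2<\infty$.*

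(b) *For $p>0$, the schedule $\mu_k=\exp(-k^p)$ is safe if and only if $p<1/2$.*

(c) *No schedule satisfying assumption A6 of Pınar and Hartmann (2006) is safe.*

**Proof.** For (a), apply Theorem 1, and Theorem 2(b) with $\eta_k=\varepsilon_k$. If $p<1/2$, then $\varepsilon_k\sim pk^{p-1}$ is square summable. If $p\ge1/2$, or if A6 holds, then C4 holds with $\eta_k$ a small multiple of $(k+1)^{-1/2}$. □

The Cauchy–Schwarz inequality shows that C3 forces $\log(1/\mu_k)=o(\sqrt k)$. Among the slowly varying schedules of Corollary 1(a), guaranteed convergence thus costs more than a constant times $\log^2(1/\mu)$ outer iterations to reach the parameter $\mu$. Under the regularity assumptions of Pınar and Hartmann, $O(\log\log(1/\mu))$ are enough.

The lower bound has the following limits.

- The gradient of $c_1$ vanishes at the limit points, so assumption A4 fails. There is no conflict with the local rates of Pınar and Hartmann.
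- The runs satisfy the Armijo condition, but we do not impose the curvature condition of their line search.
- For exact steepest descent directions we prove infinite length. Non-convergence uses an arbitrarily small deflection of those directions, and we do not know its threshold without one.
- Irregular schedules that satisfy neither C3 nor C4 remain unclassified.
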